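# Circular Ones and Cyclic Staffing in Almost Quadratic, Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a covering integer program with nonnegative costs whose $m\times n$ constraint matrix has circularly consecutive ones in each row, and put $N=m+n$. Bartholdi, Orlin and Ratliff solved it by a binary search over network flow problems. Their bound is $N^2$ times two logarithms that grow with the costs and demands. We give a deterministic, strongly polynomial algorithm that uses $N^{2+o(1)}$ operations, whatever the costs and demands. The earlier strongly polynomial bounds known to us for general costs are cubic in $N$ or worse. The algorithm solves $O(N\log N)$ flow problems whose data have $O(\log N)$ bits, and two flow problems with unrestricted data. The same bound holds for row circular programs with bounded variables, two-sided constraints and costs of either sign. It also holds for minimum cost flow on $N$ arcs with one budget constraint whose coefficients are polynomially bounded integers.

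## 1. Introduction

A cyclic staffing problem asks for the cheapest assignment of workers to shifts that meets the demand in every period of a repeating schedule. In the $(k,m)$-cyclic staffing problem there are $m$ periods, and a shift consists of $k$ of them in cyclic succession. A 0-1 vector is *circular* if its ones occupy an interval of positions, possibly wrapping around the end. A matrix is *row circular* if all its rows are circular. The matrix of the $(k,m)$ problem is row circular, as are those of many models with overtime or days off.

Veinott and Wagner [15] reduced the non-cyclic problem to network flow. Bartholdi, Orlin and Ratliff [1] showed that a row circular program becomes the dual of a flow problem once one distinguished variable is fixed. Searching over that variable gives their main theorem [1, Theorem 2.7], a bound of
$$O\big(N^2(\log M^*)(\log \mathbf 1d)\big)$$
steps. Here $N$ is the number of rows plus the number of shifts, $\mathbf 1d$ is the total demand, and $M^*-1$ is the total demand times the largest cost.

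Later work has gone in three directions.

*Equal costs.* This case reduces to parametric shortest paths; see Karp and Orlin [10] and Hartmann and Orlin [6]. For $m$ rows and $n$ columns, Hochbaum and Levin [7] obtained $O(mn+n^2\log n)$ for pure covering or pure packing. When the two kinds of row are mixed, they obtained $O(n\min\{mn,\ n^2\log n+m\log^2 n\})$.

*General costs, weakly polynomial time.* The search in [1] can use the almost linear flow algorithm of van den Brand et al. [2]. The resulting bound is $N^{1+o(1)}$ times three logarithms of the data.

*General costs, strongly polynomial time.* The linear relaxation can be solved by Tardos's method [14]. The refinement of Dadush, Natura and Végh [4] makes on the order of $N^2$ calls to an approximate solver. The relaxation is also the dual of a flow problem with one side constraint. Holzhauser, Krumke and Thielen [9] solve such problems by Megiddo's parametric search [11], with bounds close to $N^4$ on sparse networks. Newton-type searches, analysed as in Radzik [13], allow about $N$ trial values. Each trial costs about $N^2$ with Orlin's flow algorithm [12].

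We prove a strongly polynomial bound of $N^{2+o(1)}$ for general costs (Theorem 3.7). In terms of $N$, the whole cyclic problem thus costs about as much as one run of Orlin's algorithm.

The difficulty is that the costs may have about $N$ different orders of magnitude, and so may the demands. Resolving all scales of the demands at each scale of the costs would take about $N^2$ rounds. We arrange for the two counts to add. At each scale of the costs we solve two perturbed problems, in which the cost of the distinguished variable is raised and lowered. We stop refining them as soon as their solutions can be told apart. The intervals between the two optima turn out to be nested, so a scale of the demands that has been passed need not be resolved again.

Several ingredients are borrowed. The change of variables and the final rounding are from [1]. Contracting arcs with large flow, and charging work to the contracted nodes, is Orlin's technique [12]. Rounding the data and appealing to proximity goes back to Tardos [14] and Cook et al. [3]. Lemma 3.4 is a form of a lemma of Goemans, reported in [13]. The contribution here is the pair of perturbed problems, its stopping rule, and the resulting count.

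Row circularity is essential to the method. Programs with only circular columns are at least as hard as exact bipartite matching [8], and are not treated. For equal costs, the bounds of [6, 7] for pure covering remain better than ours, as does the mixed bound of [7] when $m$ is much larger than $n^{3/2}$. For data with few bits, the weakly polynomial bound is better.

Section 2 develops the algorithm, Section 3 analyses it, and Section 4 gives applications.

## 2. The Integer Program and Solution Techniques

As in [1], a *staffing problem* has the form

$$\text{Minimize } ax+by\quad\text{subject to } Ax+By\ge d,\quad x,y\ge 0\text{ and integer.}\tag{2.1}$$

The vectors $a,b$ are nonnegative and integral, and $d$ is positive and integral. The matrix $A$ is $m\times n$, is row circular, and has no zero row. The matrix $B$ consists of the first $p\le m$ columns of the $m\times m$ identity. Put $N=m+n$.

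An *operation* is an addition, subtraction, multiplication, division or comparison of rational numbers. At the very end we also take the floor and ceiling of one rational number. An algorithm is *strongly polynomial* if its number of operations is polynomial in the dimensions and all its numbers have length polynomial in the input length.

### The Change of Variables

A *network* is a directed graph with $\nu$ nodes and $\mu$ arcs, in which loops and parallel arcs are allowed. Each arc $e=(i,j)$ has an integer *gain* $c_e$ and a rational *requirement* $r_e$. A *point* $(u,v)$ consists of a number $u_i$ for each node and one further number $v$. The *slack* of $e$ is
$$s_e(u,v)=u_j-u_i+c_ev-r_e .$$
An arc is *tight* if its slack is zero. A point is *feasible* if no slack is negative.

An *objective* is a pair $(g,\gamma)$, where $g$ is a vector on the nodes with sum zero and $\gamma$ is a number. For a vector $\lambda$ on the arcs, let $(H\lambda)_i$ be the inflow minus the outflow at node $i$. Each objective defines a dual pair of linear programs:

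$$D(g,\gamma):\quad\text{minimize } gu+\gamma v\text{ over feasible points;}$$
$$P(g,\gamma):\quad\text{maximize } r\lambda\quad\text{subject to } H\lambda=g,\ \ c\lambda=\gamma,\ \ \lambda\ge0 .$$

A network is *regular* if it is strongly connected, has a loop of gain $1$ and a loop of gain $-1$, and has a feasible point. In a regular network both programs are feasible, and hence have optimal solutions, for every objective. All networks below are regular.

**Lemma 2.1.** A staffing problem reduces, in $O(N^2)$ operations, to finding an optimal integral point of $D(g,\gamma)$ in a regular network. This network has $O(N)$ arcs, integral requirements, gains in $\{0,\pm1\}$, and a known feasible point.

*Proof.* Take nodes $0,\dots,n-1$. Substitute $u_j-u_0=x_1+\dots+x_j$ and $v=x_1+\dots+x_n$. Every circular sum of the $x_j$ becomes $u_j-u_i+cv$ for some nodes $i,j$ and some $c\in\{0,1\}$. Thus each constraint $x_j\ge0$, and each row without a variable $y_k$, gives an arc. The arcs of the constraints $x_j\ge 0$ form a directed cycle through $0,\dots,n-1$.

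If row $k$ reads $u_j-u_i+cv+y_k\ge d_k$, add a node $k'$ with $u_{k'}=u_j+y_k$. The row gives an arc $(i,k')$, and $y_k\ge0$ gives an arc $(j,k')$.

Let $\bar d=\max_k d_k$. Truncating all variables at $\bar d$ preserves feasibility and does not raise the cost. We may therefore add $y_k\le\bar d$, which is an arc $(k',j)$, and $0\le v\le n\bar d$, which is a pair of loops. The solution $x=\bar d\,\mathbf 1$, $y=0$ is feasible.

With $u_0=0$, the substitution is a bijection on integral vectors. The cost depends only on $v$ and on differences of the $u_i$, so the entries of $g$ sum to zero. ∎

### Basic Solutions and Proximity

Fix an integer $W$ and two derived constants:
$$W=\max\{16,\ \mu,\ \nu\max_e|c_e|\},\qquad R=W^{19},\qquad \Lambda=W^3R .$$
These are computed from the initial network and never change. We use only that $\nu$, $\mu$ and all $|c_e|$ are at most $W$. No attempt is made to keep the exponents small.

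Adding a constant to $u$ changes nothing. If $(u,v)$ is feasible and $\lambda$ is feasible for $P(g,\gamma)$, then
$$gu+\gamma v-r\lambda=\sum_e s_e(u,v)\,\lambda_e .\tag{2.3}$$
The *gap* of a feasible point is its objective value minus the optimal value. It equals the minimum of (2.3) over feasible $\lambda$.

The matrix $H$ is totally unimodular and has rank $\nu-1$. Expansion along the row $c$ shows that the matrix of $P(g,\gamma)$ has subdeterminants of absolute value at most $W^2$. Call an objective *small* if it is integral and $\|(g,\gamma)\|_1\le R$. For a small objective, Cramer's rule shows that every basic solution of $P(g,\gamma)$ satisfies
$$\|\lambda\|_1\le\Lambda,\qquad \lambda_e\ge W^{-2}\ \text{ whenever }\lambda_e>0 .\tag{2.4}$$

Let $z(v)$ be the least value of $gu+\gamma v$ with $v$ fixed. Its domain, the set of $v$ admitting a feasible $u$, is a compact interval. On the domain,
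$$z(v)=\gamma v+\max\{(r-vc)\lambda:\ H\lambda=g,\ \lambda\ge0\}.\tag{2.5}$$
A maximizing $\lambda$ is called *optimal at $v$*. For such a flow, $\gamma-c\lambda$ is a subgradient of $z$ at $v$. Complementary slackness gives two further facts.

- If $(u,v)$ and $\lambda$ are optimal for $D(g,\gamma)$ and $P(g,\gamma)$, then $\lambda$ is optimal at $v$.
- If $\lambda$ is optimal at $v$, then it is optimal for $P(g,c\lambda)$.

The maximum in (2.5) is attained by a flow on a forest. The entries of such a flow are sums of entries of $\pm g$, so $|c\lambda|\le W^2\|g\|_1$. Hence $z$ is convex and piecewise linear. For a small objective its slopes are at most $\Lambda$ in absolute value.

The next lemma is a standard proximity statement (compare [3]). We apply it to $H$ with $Q=1$, and to the matrix of $P$ with $Q=W^2$.

**Lemma 2.2.** Let $K$ be an integer matrix whose subdeterminants are at most $Q\ge1$ in absolute value. Let $\lambda$ maximize a linear function over $\{K\lambda=h,\ \lambda\ge0\}$. If the program with right side $h'$ has an optimal solution, then it has one, $\lambda'$, with $\|\lambda'-\lambda\|_\infty\le Q\|h'-h\|_1$.

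*Proof.* Choose an optimal $\lambda'$ nearest to $\lambda$ in the 1-norm, and put $w=\lambda'-\lambda$. Let $\mathcal C$ be the cone of vectors that agree weakly in sign with $w$ and vanish where $w$ does.

Suppose that $0\ne\zeta\in\mathcal C$ and $K\zeta=0$. For small $\epsilon>0$, the vectors $\lambda+\epsilon\zeta$ and $\lambda'-\epsilon\zeta$ are feasible for their respective programs. By optimality of $\lambda$ and $\lambda'$, the linear function vanishes on $\zeta$. Then $\lambda'-\epsilon\zeta$ is optimal and nearer to $\lambda$, a contradiction.

So $\{w'\in\mathcal C: Kw'=h'-h\}$ is a bounded polyhedron containing $w$. Its vertices are basic solutions, and Cramer's rule bounds their entries by $Q\|h'-h\|_1$. ∎

### Three Subroutines

A *small flow problem* is a minimum cost flow problem with $O(\mu)$ nodes and arcs whose data are integers of absolute value $W^{O(1)}$. Infeasibility can be detected by adding expensive artificial arcs. We use two published algorithms.

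- Van den Brand et al. [2, Theorem 1.1] compute an exact minimum cost flow on $\mu$ arcs deterministically in time $\mu^{1+o(1)}\log U\log C$. Here $U$ bounds the integral capacities and demands, and $C$ bounds the integral costs.
- Orlin [12] solves minimum cost flow with arbitrary data by a strongly polynomial algorithm in $O(\mu\log\nu\,(\mu+\nu\log\nu))$ operations.

The first subroutine optimizes exactly with $v$ fixed. It is the scaling method of Edmonds and Karp [5].

**Lemma 2.3.** Suppose we are given a feasible point $(u,v)$ and a small objective in which $g$ has $\tau$ nonzero entries. In $O((\tau+1)\mu\log^2W)$ operations we can find a point $(u',v)$ attaining $z(v)$, and a flow that is optimal at $v$ and uses only arcs tight at $(u',v)$.

*Proof.* The case $g=0$ is trivial. Otherwise call one node with $g_i\ne 0$ the root. Form $g^k$ by rounding all other entries toward zero to multiples of $2^k$, and choosing the root entry so that the sum is zero. Then $g^0=g$, and $g^k=0$ for some $k=O(\log W)$.

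As $k$ decreases, maintain a feasible point and a flow with $H\lambda=g^k$. The flow consists of multiples of $2^k$ and uses only tight arcs. Passing from $k+1$ to $k$ requires at most $\tau$ shipments of $2^k$ units to or from the root.

Send each shipment along a shortest path in the residual network. There every arc has length equal to its slack, and every arc carrying flow also has a reverse copy of length zero. Subtracting the distances from $u$ preserves feasibility, keeps the arcs with flow tight, and makes the path tight. Each shipment takes one run of Dijkstra's algorithm, in $O(\mu\log W)$ operations. At $k=0$, complementary slackness gives optimality. ∎

The *gain of a cycle* is the sum of its arc gains, with a minus sign on arcs traversed backward. A feasible point is a *vertex* if its tight arcs include a spanning tree and one more arc that closes a cycle of nonzero gain with that tree. We normalize vertices by setting one fixed entry of $u$ to zero.

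**Lemma 2.4.** From any feasible point we can find a vertex of no larger objective value in $O(\mu\log W)$ operations.

*Proof.* Grow a set $S$ of nodes, starting from one node. If $\sum_{i\in S}g_i\le0$, raise $u$ uniformly on $S$. Otherwise lower it. Stop when an arc between $S$ and its complement becomes tight, which must happen by strong connectivity. Add that arc to the tree and its other end to $S$. The objective value does not increase. Two heaps with a common offset, one for arcs leaving $S$ and one for arcs entering it, give the time bound.

When the tree is spanning, choose $\pi$ with $\pi_j-\pi_i+c_e=0$ on its arcs. Moving in either direction $\pm(\pi,1)$ keeps the tree tight. Take a direction that does not increase the objective value, and move until a decreasing slack reaches zero. One of the two loops ensures that this happens. The rate of change of that slack is, up to sign, the gain of the cycle closed by its arc. This gain is therefore nonzero. ∎

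For a small objective, define the *bottleneck* of a feasible point as the least $\theta\ge0$ such that $P(g,\gamma)$ has a feasible solution using only arcs of slack at most $\theta$. A positive bottleneck is the slack of some arc. The gap $G$ of the point satisfies
$$\theta/W^2\le G\le\Lambda\theta .\tag{2.6}$$
For the left inequality, apply (2.3) and (2.4) to a basic optimal solution. If $\theta>0$, that solution must use an arc of slack at least $\theta$. For the right inequality, apply them to a basic solution on the arcs of slack at most $\theta$.

The third subroutine reduces the bottleneck by the factor $L=5W^5\Lambda^2$.

**Lemma 2.5.** Suppose we are given a small objective and a feasible point. With $O(\log W)$ small flow problems and $O(\mu\log W)$ other operations, we can compute the bottleneck $\theta$ of the point. If $\theta>0$, we can also find a vertex with bottleneck at most $\theta/L$.

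*Proof.* By (2.4), a set of arcs supports a feasible solution of $P(g,\gamma)$ if and only if it supports one with $\lambda\le\Lambda$. To test this, minimize and maximize $c\lambda$ over the flows on these arcs with $H\lambda=g$ and $0\le\lambda\le\Lambda$. The test succeeds when such flows exist and $\gamma$ lies between the two values. Binary search over the sorted slacks now finds $\theta$.

Suppose $\theta>0$, and put
$$K=2W^2\Lambda L,\qquad \epsilon=\theta/K,\qquad C=W^2\Lambda K,\qquad \hat s_e=\min\{\lfloor s_e/\epsilon\rfloor,\ C\}.$$
Each $\hat s_e$ is found with $O(\log W)$ operations by binary search. Consider the auxiliary program
$$\text{minimize } gh+\gamma t\quad\text{subject to } h_j-h_i+c_et\ge-\hat s_e\ \text{ for all arcs } e=(i,j).\tag{2.7}$$
The origin is feasible. Since $\epsilon\hat s_e\le s_e$, every solution $(h,t)$ gives a feasible point $(u+\epsilon h,\ v+\epsilon t)$.

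By duality, the optimal value of (2.7) is $-\hat s\lambda$ for some basic feasible solution $\lambda$ of $P(g,\gamma)$. We claim that $\hat s\lambda\ge G/\epsilon-\Lambda$, where $G$ is the gap of $(u,v)$.

- If $\lambda$ uses an arc with $\hat s_e=C$, then $\hat s\lambda\ge C/W^2=\Lambda K\ge G/\epsilon$, by (2.4) and (2.6).
- Otherwise $\hat s\lambda\ge s\lambda/\epsilon-\|\lambda\|_1\ge G/\epsilon-\Lambda$.

Let $\hat z(t)$ be the value of (2.7) with $t$ fixed. Its domain is an interval containing $0$, and the two loops confine this interval to $[-C,C]$. Its slopes are at most $\Lambda$ in absolute value. Rounding a minimizer toward zero therefore gives an integer $t$ with $\hat z(t)\le-G/\epsilon+2\Lambda$.

Find the best integer $t$ by binary search, comparing $\hat z(t)$ with $\hat z(t+1)$. When an argument lies outside the domain, move toward zero. Each evaluation takes $O(1)$ small flow problems with arc costs $\hat s_e+c_et$, as follows.

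- The integer $t$ lies outside the domain exactly when there is a negative cycle. A minimum cost circulation with unit capacities detects this.
- Otherwise a minimum cost flow with $H\lambda=g$ determines $\hat z(t)$. Capacities $R$ do not change its cost.
- An optimal $h$ is the negative of the distances from one node in the uncapacitated residual network of this flow. To find them, send one unit from that node to every other node at minimum cost, with capacities $\nu$. The arcs used lie on shortest paths and reach every node, so a graph search yields the distances.

The point $(u+\epsilon h,\ v+\epsilon t)$ has gap at most $2\Lambda\epsilon$. Lemma 2.4 turns it into a vertex with no larger gap. By (2.6), the bottleneck of this vertex is at most $2W^2\Lambda\epsilon=\theta/L$. ∎

### Contraction

Let $F$ be a set of arcs forming a forest when directions are ignored. Choose a root in each of its trees, counting isolated nodes as trees. Requiring the arcs of $F$ to be tight expresses each $u_i$ as $u_{\mathrm{root}}+\pi_iv+o_i$, with $\pi_i$ an integer and $o_i$ a constant.

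Substituting these expressions gives the *contracted network*. Its nodes are the trees. It retains every arc, and some arcs become loops. Its gains and objective are
$$c'_e=c_e+\pi_j-\pi_i,\qquad g'_T=\sum_{i\in T}g_i,\qquad \gamma'=\gamma+\sum_i\pi_ig_i .\tag{2.8}$$
Its feasible points correspond to the old feasible points at which $F$ is tight. Corresponding points have the same $v$ and the same slacks, and their objective values differ by a constant.

Old loops keep their gains, so the contracted network is regular whenever it has a feasible point. After any number of contractions, each gain is a signed sum of initial gains along a path or cycle of the initial network. Hence $|c'_e|\le W$ always holds.

Two consequences of (2.8) will be needed. First, contraction increases the 1-norm of an objective by a factor of at most $1+W^2$. Second, for every flow $\lambda$, the pair $(H'\lambda,\ c'\lambda)$ is the contraction of the objective $(H\lambda,\ c\lambda)$.

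### The Algorithm

Let $\sigma=6W^3+1$, which is odd. The input is a regular network, an objective $(g,\gamma)$, and a feasible point. The output is the value of $v$ in some optimal solution of $D(g,\gamma)$. We continue the lettering of the algorithms in [1].

**Algorithm C**

*Step 1.* If $(g,\gamma)=0$, return the current $v$. Otherwise multiply $(g,\gamma)$ by a positive number so that its 1-norm is $W^{18}$. Round each entry toward zero to an even integer. Then alter the entry of one node to restore the sum zero. Call the result $(\tilde g,\tilde\gamma)$.

*Step 2.* Apply Lemma 2.3 to $(\tilde g,\tilde\gamma)$ and the current point. From the resulting point, use Lemma 2.4 to obtain two vertices:

- $(u^+,v^+)$, for the objective $(\tilde g,\ \tilde\gamma+\sigma)$;
- $(u^-,v^-)$, for the objective $(\tilde g,\ \tilde\gamma-\sigma)$.

From now on, $\Theta$ denotes the larger of the current bottlenecks of these two vertices, each taken for its own objective.

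*Step 3.* While $v^--v^+<3\Lambda\Theta$, apply Lemma 2.5 to each of the two vertices that has a positive bottleneck, and replace it by the vertex obtained.

*Step 4.* If $v^+=v^-$, return this value. Otherwise apply Lemma 2.3 to $(\tilde g,\tilde\gamma)$ and the midpoint of the two vertices. This gives the new current point $(u,v)$ and a flow $\lambda$.

*Step 5.* Call an arc *abundant* if $\lambda_e>W^6$. Contract a maximal forest of abundant arcs, and contract the unrounded objective $(g,\gamma)$ with it. If some abundant arc now has nonzero gain, return $v$. Otherwise go to Step 1.

One execution of Steps 1–5 is a *stage*. One execution of the body of Step 3 is a *pass*.

## 3. Correctness and Execution Time

Consider one stage. Rounding moves the objective by less than $4W+2$ in the 1-norm. The rounded objective and the two objectives of Step 2 are therefore small. Call an objective *near* if it lies within $5W$ of $(\tilde g,\tilde\gamma)$ in the 1-norm. In particular, $(g,\gamma)$ is near.

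Let $\tilde z$ be the function (2.5) for $(\tilde g,\tilde\gamma)$.

**Lemma 3.1.**

(i) The functions $\tilde z(v)+\sigma v$ and $\tilde z(v)-\sigma v$ have unique minimizers $v^+_*$ and $v^-_*$. Throughout Step 3, we have $|v^\pm-v^\pm_*|\le\Lambda\Theta$.

(ii) Every optimal point of every near objective has its coordinate $v$ in $[v^+_*,v^-_*]$.

*Proof.* (i) Since $\tilde g$ is even, so is every flow on a forest with $H\lambda=\tilde g$. Since $\tilde\gamma$ is even and $\sigma$ is odd, every linear piece of $\tilde z(v)\pm\sigma v$ has odd slope. Each function thus has a unique minimizer and grows at rate at least one away from it. So $|v^\pm-v_*^\pm|$ is at most the gap of the corresponding vertex, and (2.6) applies.

(ii) Let $(u,v)$ and $\lambda$ be optimal for $D(g'',\gamma'')$ and $P(g'',\gamma'')$, where $(g'',\gamma'')$ is near. Then $\lambda$ is optimal at $v$ for $g''$, and $c\lambda=\gamma''$. By Lemma 2.2 for $H$, some flow $\lambda'$ that is optimal at $v$ for $\tilde g$ satisfies $\|\lambda'-\lambda\|_\infty\le\|\tilde g-g''\|_1$.

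The subgradient $\xi=\tilde\gamma-c\lambda'$ of $\tilde z$ at $v$ then satisfies
$$|\xi|\le|\tilde\gamma-\gamma''|+W^2\|\tilde g-g''\|_1\le5W^3<\sigma .$$
Hence $\tilde z(v)+\sigma v$ has a positive subgradient at $v$, and $\tilde z(v)-\sigma v$ has a negative one. This gives $v_*^+\le v\le v_*^-$. ∎

We call $J=[v^+_*,v^-_*]$ the *window* of the stage. It is nonempty by (ii). The algorithm does not compute it.

**Lemma 3.2.** Suppose that Step 3 terminates.

(i) A value returned in Step 4 or Step 5 is optimal for $(g,\gamma)$.

(ii) If Step 5 is reached, then $v\in J$. Moreover, every abundant arc is tight at the current point and at every optimal point of every near objective.

(iii) If another stage follows, the contracted objective has the same optimal values of $v$ as $(g,\gamma)$, and its 1-norm is at most $W^9$.

*Proof.* When Step 3 ends, $v^--v^+\ge3\Lambda\Theta$. If $v^+=v^-$, then $\Theta=0$. By Lemma 3.1, the window then consists of the returned value alone, and this value is optimal.

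Otherwise the midpoint $v$ is at distance more than $\Lambda\Theta$ from both $v^+$ and $v^-$. So $v_*^+<v<v_*^-$, and every subgradient of $\tilde z$ at $v$ lies between $-\sigma$ and $\sigma$. In particular,
$$|\tilde\gamma-c\lambda|\le\sigma .$$
The flow $\lambda$ is optimal for $P(\tilde g,c\lambda)$, and every near objective lies within $5W+\sigma\le8W^3$ of $(\tilde g,c\lambda)$. By Lemma 2.2, each near objective has an optimal flow within $8W^5<W^6$ of $\lambda$ on every arc. That flow is positive on all abundant arcs. By complementary slackness, these arcs are tight at every optimal point of that objective. They are tight at the current point by Lemma 2.3. This proves (ii).

Contraction therefore preserves the optimal values of $v$, and it turns every abundant arc into a loop. A tight loop of nonzero gain determines $v$. If an abundant arc has nonzero gain after contraction, every optimal point thus has the same $v$ as the current point. This completes (i).

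In the remaining case, all abundant arcs become loops of gain zero and contribute nothing to $(H'\lambda,c'\lambda)$. Every other arc carries at most $W^6$. Hence
$$\|(H'\lambda,\ c'\lambda)\|_1\le W\cdot W^6(2+W)\le2W^8 .$$
This pair is the contraction of $(\tilde g,c\lambda)$. It differs from the contraction of $(g,\gamma)$ by at most $(1+W^2)\,8W^3\le W^6$. The contracted objective therefore has norm at most $2W^8+W^6\le W^9$. ∎

The next lemma links successive stages.

**Lemma 3.3.** Suppose that a stage with window $J$ is followed by a stage that reaches Step 2, and let $J'$ be the window of the latter. Then $J'\subseteq J$. At the start of Step 3 of the later stage, $\Theta\le W^2\Lambda\,|J|$, where $|J|$ is the length of $J$.

*Proof.* By Lemma 3.2(iii), the later stage multiplies the contracted objective by a factor of at least $W^9$. Divide each of the two objectives of its Step 2 by that factor. The result differs from the contraction of $(g,\gamma)$ by a vector of norm at most $8W^3/W^9\le1$.

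Lift this difference to the earlier network by placing its node entries on the roots of the trees. By (2.8), we obtain an objective within distance $1$ of $(g,\gamma)$ whose contraction is the divided objective. The lifted objective is near.

By Lemma 3.2(ii), all optimal points of the lifted objective make the contracted forest tight. So its optimal values of $v$ are those of its contraction. By Lemma 3.1(ii), they lie in $J$. Thus both endpoints of $J'$ lie in $J$.

The later stage starts at a value $v\in J$. After Lemma 2.3 has been applied, $u$ is optimal for this $v$, under both objectives of Step 2. For each of them, the function (2.5) has slopes at most $\Lambda$ in absolute value and has its minimizer in $J$. Both gaps are therefore at most $\Lambda|J|$. Lemma 2.4 does not increase them, and (2.6) gives the bound on $\Theta$. ∎

**Lemma 3.4** (after Goemans; see [13]). Let $r\in\mathbb R^\mu$, where $\mu\le W$ and $W\ge16$. Let $\zeta_1,\dots,\zeta_q$ be integer vectors with entries at most $2W$ in absolute value. Suppose that the numbers $t_k=\zeta_kr$ are positive and satisfy $t_{k+1}\le t_k/W^2$. Then $q<3\mu$.

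*Proof.* Suppose $q\ge3\mu$. Form all sums $\sum_{k\le3\mu}\kappa_k\zeta_k$ with $\kappa_k\in\{0,\dots,W^2-1\}$. Since $t_k>(W^2-1)\sum_{l>k}t_l$, different choices of coefficients give different inner products with $r$. There are therefore $W^{6\mu}$ different sums.

The entries of these sums are integers of absolute value at most $6W^4$. There are at most $(12W^4+1)^\mu\le W^{5\mu}$ such vectors, a contradiction. ∎

**Lemma 3.5.** Algorithm C has at most $\nu$ stages, and it makes fewer than $3\mu+\nu$ passes in all. Here $\nu$ and $\mu$ refer to the initial network.

*Proof.* A stage that is followed by another reduces the norm of the objective from $W^{18}$ to at most $W^9$. It must therefore merge some nodes. So there are at most $\nu$ stages.

Define the *value* of a pass to be $\Theta$ at its start. This value is positive: if $\Theta=0$, then $v^--v^+=|J|\ge0$, and the loop stops. Lemma 3.1(i) and the loop condition show that every pass satisfies
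$$|J|\le v^--v^++2\Lambda\Theta<5\Lambda\Theta .\tag{3.1}$$

Discard the first pass of each stage. Let $\Theta_1$ and $\Theta_2$ be the values of two consecutive remaining passes. We claim that
$$\Theta_2\le\Theta_1/W^3 .\tag{3.2}$$
If the two passes lie in the same stage, Lemma 2.5 gives $\Theta_2\le\Theta_1/L$. Otherwise let $J$ be the window of the stage containing the earlier pass. All later windows lie in $J$. By Lemma 3.3, the stage containing the later pass begins Step 3 with $\Theta\le W^2\Lambda|J|$. At least one pass of that stage was discarded, so by (3.1),
$$\Theta_2\le\frac{W^2\Lambda|J|}{L}<\frac{5W^2\Lambda^2\,\Theta_1}{L}=\frac{\Theta_1}{W^3}.$$

It remains to express these values in the initial data. The value $\Theta$ of a pass is the slack of some arc $f$ at a vertex of the current network. The tight tree of this vertex, together with all forests contracted so far, is a tight spanning tree of the initial network. Some further tight arc $e$ closes a cycle $C_e$ of nonzero gain with this tree. Let $C_f$ be the cycle closed by $f$, oriented along $f$.

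Write $c(C)$ and $r(C)$ for the signed sums of the initial gains and requirements around a cycle $C$. Summing slacks around the two cycles cancels $u$ and gives
$$0=c(C_e)\,v-r(C_e),\qquad \Theta=c(C_f)\,v-r(C_f).$$
Consequently
$$c(C_e)\,\Theta=c(C_f)\,r(C_e)-c(C_e)\,r(C_f).$$
Both cycle gains are at most $W$ in absolute value. So $t=|c(C_e)|\,\Theta$ is an integer combination of the initial requirements, with coefficients at most $2W$ in absolute value. Also $\Theta\le t\le W\Theta$.

By (3.2), the numbers $t$ of the remaining passes decrease by a factor of at least $W^2$ each time. By Lemma 3.4, there are fewer than $3\mu$ of them. At most $\nu$ passes were discarded. ∎

**Theorem 3.6.** Suppose we are given a regular network, an objective and a feasible point. Algorithm C returns the value of $v$ in an optimal solution of $D(g,\gamma)$. It solves $O(\mu\log W)$ small flow problems and performs $O(\mu^2\log^2W)$ other operations. If the gains are bounded by a fixed polynomial in $\mu$, it is strongly polynomial and uses $\mu^{2+o(1)}$ operations.

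*Proof.* Termination follows from Lemma 3.5, and correctness from Lemma 3.2. If Step 1 returns, every feasible point of the current network is optimal.

Regularity implies $\nu\le\mu$. By Lemmas 2.5 and 3.5, all passes and bottleneck computations together take $O(\mu\log W)$ small flow problems and $O(\mu^2\log W)$ other operations. The rounding in Step 1 uses binary search in a range of size $W^{O(1)}$. Together with Lemma 2.4 and the contraction, it takes $O(\mu\log W)$ operations per stage.

We next bound the cost of Lemma 2.3, which is used at most twice per stage. Call a node *active* in a stage if $|g_i|\ge2$ after scaling. The vector $\tilde g$ vanishes outside the active nodes and one further node.

Suppose that an active node is not merged in its stage, and that the algorithm continues. Its entry is unchanged by the contraction, and it is at least $2W^9$ in absolute value after the next scaling. By Lemma 3.2(iii), the node is merged in that next stage unless the algorithm stops there. Thus each node is active in at most two stages.

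Counting the nodes created by merging, fewer than $2\nu$ nodes ever exist. So the numbers $\tau+1$ sum to $O(\nu)$ over all stages. Lemma 2.3 therefore contributes $O(\nu\mu\log^2W)$ operations.

Finally, consider the lengths of the numbers. Each current requirement is a signed sum of initial requirements along a path or cycle. Each current objective is the contraction of the initial one, rescaled to norm $W^{18}$. Each vertex is determined by a spanning tree and one more arc of the initial network. All of these have polynomial length, uniformly over the run.

Every other point is obtained from the input point, or from at most two vertices, by boundedly many applications of the subroutines. Within a subroutine, entries change by sums of slacks along paths, by the single ratio step of Lemma 2.4, or by integer multiples of $\epsilon$ with multipliers $W^{O(1)}$. Their lengths remain polynomial as well.

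If the gains are polynomially bounded, then $W=\mu^{O(1)}$. By [2], each small flow problem then takes time $\mu^{1+o(1)}$. ∎

**Theorem 3.7.** Every staffing problem (2.1) can be solved by a deterministic, strongly polynomial algorithm in $(m+n)^{2+o(1)}$ operations.

More generally, consider a regular network with $\mu$ arcs, integral requirements, gains bounded by a fixed polynomial in $\mu$, and a given feasible point. In $\mu^{2+o(1)}$ operations we can find an optimal integral point for $D(g,\gamma)$, or determine that no integral feasible point exists.

*Proof.* By Lemma 2.1, it suffices to prove the second statement. Compute a minimizer $v^*$ of $z$ by Theorem 3.6. We then round as in [1, Theorem 2.2].

For an integer $v$ in the domain of $z$, total unimodularity shows that $z(v)$ is attained by an integral $u$. The domain is an interval and $z$ is convex. Hence, if the domain contains an integer, one of $\lfloor v^*\rfloor$ and $\lceil v^*\rceil$ is a best integer.

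For each of these two values, test feasibility with the Bellman–Ford algorithm. If it is feasible, solve the flow problem in (2.5) by Orlin's algorithm, and take $u$ to be the negative of the shortest path distances in the residual network. These distances are integers. This takes $O(\mu^2\log^2\mu)$ operations in all. Return the better solution. ∎

**Remark 3.8.** The factor $N^{o(1)}$, beyond logarithms, comes only from the small flow problems. A recent preprint [16, Theorem 2.1] states that these can be solved exactly in expected time $\mu\log^{O(1)}W$. With that algorithm, the bound becomes $N^2\log^{O(1)}N$ in expectation. Theorem 3.7 does not depend on it.

## 4. Applications

### A. Cyclic Staffing with Overtime

Suppose that no shift is empty or fills the whole cycle, and that no shift both starts before and ends after another. By [1, Observation 3.2 and Proposition 3.4], the distinct shifts can be ordered so that the matrix is row circular, and there are at most $2m$ of them. This covers the $(k,m)$-cyclic staffing problem for $k<m$, and the overtime model of [1].

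For arbitrary nonnegative costs, Theorem 3.7 solves these problems in $m^{2+o(1)}$ operations. This replaces the bound $O(m^2(\log M^*)(\log\mathbf 1d))$ of [1, Corollary 3.5].

### B. Staffing with Upper Limits

A period may have a maximum as well as a minimum number of workers. For equal costs, this is the mixed covering and packing problem of [7], whose bound is cubic when $m$ is proportional to $n$.

**Corollary 4.1.** Let $A$ be an $m\times n$ row circular matrix, and let $a,d,d',h$ be integral vectors with $h\ge0$. The program
$$\text{minimize } ax\quad\text{subject to } d\le Ax\le d',\quad 0\le x\le h,\quad x\text{ integer}$$
can be solved, or shown to be infeasible, by a deterministic, strongly polynomial algorithm in $(m+n)^{2+o(1)}$ operations.

*Proof.* Relax each of the $2m$ row inequalities by its own integer variable $y_k$. Require $0\le y_k\le Y$, where $Y=\max\{\|d\|_\infty,\|d'\|_\infty\}$, and give $y_k$ the cost $1+2\sum_j|a_j|h_j$. Then $x=0$, $y=Y\mathbf 1$ is feasible. Every integral solution with $y\ne0$ costs more than every solution with $y=0$.

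Apply the substitution of Lemma 2.1. An upper limit on a circular sum gives the reversed arc with the opposite gain. The two loops express $0\le v\le\mathbf 1h$. The resulting network is regular and has $O(m+n)$ arcs, so Theorem 3.7 applies. The original program is feasible exactly when the optimum has $y=0$. ∎

### C. Network Flows with a Budget

In the budget-constrained minimum cost flow problem [9], each arc has a fee as well as a cost, and the total fee is limited. Flows may be fractional. The bounds of [9] allow arbitrary fees, whereas the next result restricts them.

**Corollary 4.2.** Consider a network with $\mu$ arcs and no isolated nodes. Let the costs, finite capacities, balanced supplies and budget be arbitrary rationals. Let the fees be integers bounded by a fixed polynomial in $\mu$. A minimum cost flow within the budget can be found, or shown not to exist, by a deterministic, strongly polynomial algorithm in $\mu^{2+o(1)}$ operations.

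*Proof.* Replace each arc $(i,j)$ by a new node whose demand is the capacity of the arc, and add that capacity to the supply of $j$. Join $i$ to the new node by an uncapacitated arc with the original cost and fee. Join $j$ to it by an uncapacitated arc with zero cost and fee. Represent the unused budget by a loop with fee $1$ and cost zero.

This is a problem $P(g,\gamma)$, with the fees as gains and the negatives of the costs as requirements. A feasible point is given by $v=0$, with $u=0$ on the old nodes and $u=\|r\|_\infty$ on the new ones.

To make the network regular, add a loop of gain $-1$, and arcs of gain zero in both directions between one node and all the others. Give these artificial arcs the requirement $-3W^2\|r\|_1-1$, where $r$ is the requirement vector before they are added and $W$ is computed for the enlarged network. The point above remains feasible.

If the flow problem is feasible, Cramer's rule shows that its dual has an optimal point with entries at most $W^2\|r\|_1$ in absolute value. All artificial arcs have positive slack at that point, so optimal flows of the enlarged problem avoid them. If the flow problem is infeasible, every feasible flow of the enlarged problem uses an artificial arc. It therefore suffices to solve the enlarged problem.

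Find an optimal $v^*$ by Theorem 3.6, and an optimal $u^*$ for it by one flow computation. The optimal flows are the feasible solutions of $P(g,\gamma)$ that use only arcs tight at $(u^*,v^*)$. One of them has entries at most $W^2\|(g,\gamma)\|_1$.

Impose this capacity on the tight arcs. Use Orlin's algorithm to minimize and to maximize $c\lambda$ subject to $H\lambda=g$. A convex combination of the two resulting flows satisfies $c\lambda=\gamma$ and is optimal. ∎
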